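\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{boxedminipage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{Global Variance Optimization of $n$-Player Stochastic Games Coordinated by a Noisy Team Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ heterogeneous players, each of whom controls and privately observes its own Markov chain. The only information they share is a measurement of their total reward, announced after every period with Gaussian error of standard deviation $\sigma$. They minimize the long-run variance of the total reward, to which team variance and a mean term may be added. The players can signal to one another through the quantity that they are trying to stabilize, so the information structure is nonclassical. Under mixing and controllability conditions, we determine the optimum over all history-dependent policies up to $O((1+n/\sigma^2)n^{39/40})$. It equals the value of a finite bilevel problem. The outer level selects a pseudo mean and a linear prediction filter, and the inner level splits into $n$ single-player problems. This value is attained by a policy in which all but $O(n^{4/5})$ players ignore the measurements and the rest follow one clipped linear filter of them. We obtain a polynomial-time approximation scheme for the optimal cost, and the exact large-population value of the signal as a function of its precision. The assumptions hold for the microgrid model of Xia (2025).
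\end{abstract}

\textbf{Keywords}: stochastic game, long-run variance, team variance, decentralized control, nonclassical information, linear prediction

\section{Introduction}\label{sec:intro}

The long-run variance of the reward is a standard measure of stability in a Markov decision process (MDP) \citep{Filar89,Sobel94}. It is not an additive cost, because it is centered at a mean that depends on the policy. Replacing that mean by a free parameter, the pseudo mean, gives a bilevel problem whose inner level is an ordinary MDP. For a single decision-maker, this leads to global algorithms \citep{XiaMa23}.

\citet{Xia25} carried this idea to $n$ players with separately controlled chains and local observations. The criterion there is the team variance, which sums the mean squared deviations of the individual rewards from the team mean. The team mean is announced between the iterations of an algorithm, and the algorithm reaches a local minimum or a stationary point. The motivating system is a group of microgrids attached to a main grid. What the main grid has to absorb, however, is the fluctuation of the \emph{total} exchanged power. Team variance depends only on the marginal behavior of the players, so it gives no credit when one player offsets another. \citet{HuXia25} treat the variance of a common reward, but their players observe the joint state, and their guarantees are local as well.

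These two papers suggest a question. Keep the observations local, and let the team mean be a real-time signal, measured with some error in every period. How stable can the total be made, and by which policy?

The difficulty is that every action changes both the cost and the information of the other players. Such signalling makes linear policies suboptimal even in a two-stage linear Gaussian problem \citep{Wits68}. General decentralized MDPs are NEXP-complete over a finite horizon \citep{Bernstein02}, and partially observed average-cost problems are undecidable \citep{Madani03}.

Three lines of work come close to our question. In mean-field team theory, \citet{AM14} give a dynamic program for identical players who use identical control laws and share an exact or noisy mean field. Near-optimal decentralized policies for large populations are constructed by \citet{AA17}, \citet{SSY24} and \citet{BK26}. These approximations work at the scale of the law of large numbers, at which the variance of the team mean disappears. Finer approximations exist for weakly coupled MDPs \citep{YWY24,Hong26}, but they use a central controller that sees every state. The architecture nearest to ours is demand dispatch, in which randomized loads respond to a broadcast computed from aggregate measurements \citep{Meyn15,BM14,Mathias16,CBM17}. That work designs and analyzes particular policy families through linearization. We know of no earlier lower bound showing that such an architecture can be optimal among all decentralized policies.

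We answer the question to leading order in $n$. The optimal cost is the least \emph{linear prediction error} of the total reward that the players can produce by acting independently over a finite window while keeping the expected total level (Theorem~\ref{thm:main}). Thus a player should aim to make its reward predictable, which can be very different from making it steady. Our first contribution is the lower bound. It covers every nonlinear and adaptive use of the signal, and it remains valid if the players periodically disclose all their private information. Our second contribution is a matching policy in which a vanishing fraction of the players listen to the signal. Both bounds hold for finite $n$, and no two players need be alike.

Several ingredients are classical. The link between minimum variance control and prediction is known for linear systems \citep{Astrom70}. Freezing the signal is related to the static reduction of \citet{Wits88}, and Lemma~\ref{lem:clt} uses the saddle-point method for local limit theorems \citep{Richter57}. Inverting the dynamics of a population by local prefilters is an idea of \citet{Mathias16}. Letting a player merge with a simulated trajectory combines Doeblin's splitting with an idea used for restless bandits by \citet{Hong23}.

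Section~\ref{sec:model} describes the game. Section~\ref{sec:main} contains the bounds, the policy and their consequences. Section~\ref{sec:examples} treats the microgrid model and three small examples, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:model}

Player $i\in\{1,\dots,n\}$ has a finite set $\mathcal E_i$ of admissible state--action pairs, a transition law $p_i$, and a reward function $r_i:\mathcal E_i\to[-1,1]$. We write $r_{i,t}=r_i(s_{i,t},a_{i,t})$ and $R_t=\sum_i r_{i,t}$ for $t=0,1,\dots$. The initial states are fixed. All models are known when the policy is designed.

\begin{assumption}\textbf{(Separately controlled chains)}\label{as:sep}
Given the whole past and the current actions, the next states of the players are independent, and $s_{i,t+1}$ has law $p_i(\cdot|s_{i,t},a_{i,t})$.
\end{assumption}

\begin{assumption}\textbf{(Local observations and a noisy team mean)}\label{as:info}
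After period $t$, the number $Y_t=R_t+\sigma\zeta_t$ is announced, where the $\zeta_t$ are fresh independent standard Gaussian variables. The action $a_{i,t}$ is a measurable function of $t$, the states $s_{i,0},\dots,s_{i,t}$, the signals $Y_0,\dots,Y_{t-1}$, a private random seed and a public random seed.
\end{assumption}

Thus $Y_t/n$ is a noisy reading of the current team mean. We allow $0<\sigma\le\infty$. The value $\sigma=\infty$ means that nothing is announced during play, as in \citet{Xia25}.

Fix $\beta\ge0$ and $\lambda\in\mathbb R$, and put $\ell_y(r)=\beta(r-y)^2-\lambda r$. The cost of a joint policy $u$ is
\begin{equation}\label{eq:J}
J^u=\limsup_{T\to\infty}\ \min_{y\in[-1,1]}\ \frac1T\sum_{t<T}\E^u\Big[(R_t-ny)^2+\sum_i\ell_y(r_{i,t})\Big],
\qquad J^*=\inf_u J^u .
\end{equation}
The two quadratic terms are minimized by the same $y$, namely the team mean over the first $T$ periods. Hence, when the long-run averages exist,
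\[
J^u=(\text{variance of the total})+\beta\,(\text{team variance})-\lambda\,(\text{mean of the total}).
\]
For the same reason, an upper bound on $J^u$ may use different centers in the two terms.

The remaining assumptions involve a fixed integer $K\ge2$. Let $\pi$ be the local policy that chooses an admissible action uniformly at random. Let $P_i$ be the state transition matrix of player $i$ under $\pi$.

\begin{assumption}\textbf{(Mixing)}\label{as:mix}
For every $i$, $|\mathcal E_i|\le K$ and all entries of $P_i^K$ are at least $1/K$.
\end{assumption}

For finitely many player types, this holds with some $K$ whenever each $P_i$ is irreducible and aperiodic. Other policies need not be ergodic. Let $\nu_i$ be the stationary law of $P_i$, so that $\nu_i\ge1/K$, and let $\mu_i$ be the stationary mean reward under $\pi$. For a function $f$ on $\mathcal E_i$, define
\[
\bar f(s)=\sum_a\pi(a|s)f(s,a),\qquad Q_if(s,a)=\sum_{s'}p_i(s'|s,a)\bar f(s'),
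\]
and set
\[
A_{i,k}=Q_i^kr_i-\overline{Q_i^kr_i},\qquad A_i(z)=\sum_{k\ge0}A_{i,k}z^k .
\]
The vector $A_i(z)\in\mathbb C^{\mathcal E_i}$ is the advantage function of $\pi$ at the complex discount factor $z$. Its entries are rational functions with no pole in $|z|\le1$.

\begin{assumption}\textbf{(Controllability)}\label{as:ctrl}
$\frac1n\sum_i|A_i(z)|^2\ge1/K$ for all complex $z$ with $|z|\le1$.
\end{assumption}

This is a minimum-phase condition on the population as a whole; compare \citet{BM14}. For types present in fixed proportions, it says that no discount factor in the closed unit disc makes every player indifferent among all its actions. It holds, for instance, if one type can curtail its output in some state without changing its transitions. Some condition of this kind is needed, since players who have no choices cannot use a signal.

Throughout, $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ is the $\ell^1$ norm, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. The constants $C<\infty$ and $\rho<1$ depend only on $K,\beta,\lambda$, and $C$ may change from line to line. Letting every player use $\pi$ shows that $|J^*|\le Cn$.

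\section{Main Results}\label{sec:main}

We first define a problem on a window of $L$ periods, in which the players do not interact. Let $\Pi_i$ be the finite set of pairs $\omega$ consisting of an initial state and a deterministic $L$-period policy of player $i$. This policy may use the player's own history, but no signal. Under $\omega$, let $m_i^\omega$ and $\Sigma_i^\omega$ be the mean and covariance matrix of $(r_{i,0},\dots,r_{i,L-1})$, and let $c_i^\omega(y)=\sum_{t<L}\E^\omega\ell_y(r_{i,t})$. A \emph{plan} $w$ assigns a probability vector $w_i$ on $\Pi_i$ to each player. We put
\[
\big(m(w),\Sigma(w),c(w,y)\big)=\sum_i\sum_{\omega\in\Pi_i}w_i(\omega)\big(m_i^\omega,\Sigma_i^\omega,c_i^\omega(y)\big).
\]

For a covariance matrix $\Sigma$, let $\one_t$ be the $t$-th unit vector and define
\begin{equation}\label{eq:e}
e_t(\Sigma)=\min_b\big\{(\one_t-b)^\top\Sigma(\one_t-b)+\sigma^2|b|^2\big\},
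\end{equation}
where $b$ is supported on the indices before $t$, and $b=0$ if $\sigma=\infty$. This is the error of the best linear prediction of coordinate $t$ from noisy readings of the earlier coordinates. For finite $\sigma$, the number $\sigma^2+e_t(\Sigma)$ is the conditional variance of coordinate $t$, given the earlier ones, under $N(0,\Sigma+\sigma^2I)$. The diagonal entries of $\Sigma(w)$ are at most $n$. For any $\Sigma$ with this property, the value and the minimizer of \eqref{eq:e} satisfy
\begin{equation}\label{eq:efacts}
\Sigma_{tt}-n^2L/\sigma^2\le e_t(\Sigma)\le\Sigma_{tt}\le n,\qquad |b|^2\le n/\sigma^2 .
\end{equation}

The \emph{window problem} is
\begin{equation}\label{eq:W}
W_L=\min_{w,\ |y|\le1}\Big\{\frac1L\Big[\sum_{t<L}e_t(\Sigma(w))+c(w,y)\Big]\ :\ |m_t(w)-ny|\le\frac nL\ \text{ for all }t<L\Big\}.
\end{equation}
Starting from $\nu_i$ and using $\pi$ is a mixture of elements of $\Pi_i$. So the problem is feasible, and $|W_L|\le Cn$.

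Once $y$ and the filters $b^0,\dots,b^{L-1}$ in \eqref{eq:e} are fixed, \eqref{eq:W} is a linear program in $w$. By duality, $W_L$ has the bilevel form
\begin{equation}\label{eq:bilevel}
\begin{split}
LW_L=\min_{y,b}\ \sup_{\xi\in\mathbb R^L}\Big\{&\sum_t\Big(\sigma^2|b^t|^2-ny\xi_t-\frac nL|\xi_t|\Big)\\
&+\sum_i\min_{\omega\in\Pi_i}\sum_t\Big(\Var^\omega\Big[r_{i,t}-\sum_{k<t}b^t_kr_{i,k}\Big]+\E^\omega[\ell_y(r_{i,t})+\xi_tr_{i,t}]\Big)\Big\}.
\end{split}
\end{equation}
As in \citet{Xia25}, the inner level separates across the players. The pseudo mean is now accompanied by a filter, and by prices $\xi_t$ that keep the expected total level. Our main theorem states that this problem solves the game.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:sep}--\ref{as:ctrl}, for all $n$, all $\sigma\in(0,\infty]$ and all integers $1\le L\le n^{1/20}$,
\begin{equation}\label{eq:main}
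\boxed{\ |J^*-W_L|\le C\Big(1+\frac n{\sigma^2}\Big)\frac n{\sqrt L}\ }
\end{equation}
The upper bound on $J^*$ is achieved by a policy in which at most $2n^{4/5}$ players use the signal.
\end{theorem}

Since $J^*$ and $W_L$ are $O(n)$, the theorem is trivial if $\sigma^2<n/\sqrt L$ or if $L$ is bounded by a constant. In the proofs of Lemma~\ref{lem:clt} and Theorems~\ref{thm:lower} and~\ref{thm:upper}, which together establish it, we therefore assume that
\begin{equation}\label{eq:range}
L\text{ is sufficiently large},\qquad L\le n^{1/20},\qquad \sigma^2\ge n/\sqrt L .
\end{equation}
In these proofs we also add $|\lambda|$ to $\ell_y$. This shifts $J^u$ and $W_L$ equally and makes all costs nonnegative.

We begin with the lower bound, which needs a Gaussian approximation with small \emph{relative} error. Put $H=n^{1/10}$.

\begin{lemma}\label{lem:clt}
Assume \eqref{eq:range} and $\sigma<\infty$. Let $Z_1,\dots,Z_n$ be independent centered vectors in $[-2,2]^L$ whose coordinates have variance at most $1$. Let $\zeta$ be an independent standard Gaussian vector. Denote by $q$ and $\Gamma$ the density and covariance of $Z=\sum_iZ_i+\sigma\zeta$, and by $g$ the density of $N(0,\Gamma)$. If $x^\top\Gamma^{-1}x\le H$, then $|q(x)/g(x)-1|\le n^{-1/5}$.
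\end{lemma}

\begin{proof}
For $h\in\mathbb C^L$, put $\varphi(h)=e^{-h^\top\Gamma h/2}\,\E e^{h^\top Z}$. Let $\kappa=\Gamma^{-1}x$, so that $|\kappa|\le\sqrt H/\sigma$. For $h=\kappa+\mathrm i\theta$,
\[
\tfrac12h^\top\Gamma h-h^\top x=-\tfrac12x^\top\Gamma^{-1}x-\tfrac12\theta^\top\Gamma\theta .
\]
Fourier inversion of the function $x'\mapsto e^{\kappa^\top x'}q(x')$ therefore gives
\[
q(x)/g(x)=\E\,\varphi(\kappa+\mathrm i\Theta),\qquad \Theta\sim N(0,\Gamma^{-1}).
\]

Suppose that $|\theta|\le\sqrt H/\sigma$. Then $|h^\top Z_i|\le\delta:=3\sqrt{HL}/\sigma\le3n^{-0.41}$, and hence $\log\E e^{h^\top Z_i}=\frac12\E(h^\top Z_i)^2+O(\delta^3)$. It follows that $\varphi(h)=e^{O(n\delta^3)}=1+O(n^{-0.23})$.

For arbitrary $\theta$, we have $|\E e^{h^\top Z}|\le e^{-\sigma^2|\theta|^2/2}\,\E e^{\kappa^\top Z}$. Since $\varphi(\kappa)\le2$, this gives $|\varphi(h)|\le2e^{(\theta^\top\Gamma\theta-\sigma^2|\theta|^2)/2}$. Therefore
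\[
\E\big[1+|\varphi(\kappa+\mathrm i\Theta)|\,;\ |\Theta|>\sqrt H/\sigma\big]\le3\det(\Gamma/\sigma^2)^{1/2}\,\Prob(\chi^2_L>H).
\]
Hadamard's inequality gives $\det(\Gamma/\sigma^2)\le(1+\sqrt L)^L$, and $\Prob(\chi_L^2>H)\le2^{L/2}e^{-H/4}$. As $L\le\sqrt H$, the right side is at most $e^{-H/5}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:sep}--\ref{as:mix} and \eqref{eq:range}, every policy satisfies $J^u\ge W_L-Cn/L$. This remains true if all private information is made public at the times $0,L,2L,\dots$.
\end{theorem}

\begin{proof}
We may assume that $\sigma^2\le nL^2$. Indeed, a noisier signal can be simulated with the public seed. By \eqref{eq:efacts}, raising $\sigma^2$ beyond $nL^2$ increases $W_L$ by at most $n/L$.

\emph{Step 1: reduction to one window.} Take $T$ in \eqref{eq:J} to be a multiple of $L$, fix the minimizing $y$, and cut the horizon into windows of length $L$. At the start of a window, condition on all seeds, on the whole past and on the current states. Within the window, each action is then a deterministic function of the player's own states and of the earlier signals. Relabel the periods as $0,\dots,L-1$, and put
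\[
S=\sum_{i,t}\ell_y(r_{i,t}),\qquad \Psi=\E\Big[\sum_t(R_t-ny)^2+S\Big].
\]
It suffices to show that $\Psi\ge LW_L-Cn$. We may assume that $\Psi\le LW_L\le CnL$.

\emph{Step 2: freezing the signal.} For $x\in\mathbb R^L$, let $\Prob^x$ be the law of the trajectories when the players are fed the fixed sequence $x$ in place of $Y$. Under $\Prob^x$ the players are independent, and each follows one element of $\Pi_i$. Call this plan $w^x$, and write $m^x=m(w^x)$ and $\Gamma^x=\Sigma(w^x)+\sigma^2I$.

Let $\phi_\sigma$ be the density of $N(0,\sigma^2I)$. By the chain rule, in the actual system a profile $\mathbf s$ of trajectories satisfies
\begin{equation}\label{eq:freeze}
\Prob(\mathbf s,\ Y\in dx)=\Prob^x(\mathbf s)\,\phi_\sigma\big(x-R(\mathbf s)\big)\,dx .
\end{equation}
Hence $Y$ has density $x\mapsto q^x(x)$, where $q^x$ is the density of $R+\sigma\zeta$ under $\Prob^x$. Let $g^x$ be the density of $N(m^x,\Gamma^x)$. Lemma~\ref{lem:clt}, applied separately for each $x$, gives
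\begin{equation}\label{eq:minor}
q^x(x)\ge(1-n^{-1/5})\,g^x(x)\quad\text{on}\quad\mathcal G=\{x:(x-m^x)^\top(\Gamma^x)^{-1}(x-m^x)\le H\}.
\end{equation}

\emph{Step 3: the function $x\mapsto g^x(x)$ is a probability density.} Let $\Lambda^x$ be the lower triangular Cholesky factor of $\Gamma^x$. By causality, $m^x_t$ and the first $t+1$ rows of $\Lambda^x$ depend only on $x_0,\dots,x_{t-1}$. For a standard Gaussian vector $\gamma$, the equation
\[
X=m^X+\Lambda^X\gamma
\]
therefore defines $X$ one coordinate at a time. Given $X_0,\dots,X_{t-1}$, the variable $X_t$ is Gaussian with variance $(\Lambda^X_{tt})^2=\sigma^2+e_t(\Sigma(w^X))$. The product of these conditional densities is $g^x(x)$. Moreover, $X\in\mathcal G$ exactly when $|\gamma|^2\le H$. Writing $\one$ for the all-ones vector, we obtain
\begin{equation}\label{eq:innov}
\E|X-ny\one|^2\ge L\sigma^2+\E\sum_te_t(\Sigma(w^X)).
\end{equation}

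\emph{Step 4: comparison of costs.} Hoeffding's inequality gives $\Prob^x(S<c(w^x,y)-n)\le e^{-n/(CL^2)}$. Let $x\in\mathcal G$. By \eqref{eq:freeze} and \eqref{eq:minor}, the law of the trajectories given $Y=x$ has density at most $2(1+\sqrt L)^{L/2}e^{H/2}\le e^H$ with respect to $\Prob^x$. Since $n/L^2\ge n^{0.9}$, it follows that $\E[S\,|\,Y=x]\ge c(w^x,y)-2n$.

Put $\Phi(x)=|x-ny\one|^2+c(w^x,y)$. We have $0\le\Phi(X)\le Cn^2L(1+|\gamma|^2)$, so $\E[\Phi(X);X\notin\mathcal G]\le1$. Since $\zeta_t$ is independent of $R_t$,
\begin{equation}\label{eq:compare}
\Psi+L\sigma^2=\E\big[|Y-ny\one|^2+S\big]\ge(1-n^{-1/5})\big(\E\Phi(X)-1\big)-2n .
\end{equation}

\emph{Step 5: feasibility.} The left side of \eqref{eq:compare} is at most $CnL^3$, so $\E|X-ny\one|^2\le CnL^3$. Also $\E|\Lambda^X\gamma|^2\le(\sigma^2+nL)L\le2nL^3$. Hence $\E|m^X-ny\one|^2\le CnL^3$. By Markov's inequality, $(w^X,y)$ is feasible in \eqref{eq:W} except with probability $CL^5/n$. Together with \eqref{eq:innov}, this gives
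\[
\E\Phi(X)\ge L\sigma^2+(1-CL^5/n)LW_L .
\]
Substitute this into \eqref{eq:compare}. Both $n^{-1/5}\cdot nL^3$ and $L^6$ are at most $n$, so $\Psi\ge LW_L-Cn$.
\end{proof}

\noindent\textbf{Remark 1.} The proof never computes a player's beliefs. Conditionally on the signals the players are dependent, but under a frozen signal they are independent. Any adaptive scheme therefore only selects which independent plan is in force, and \eqref{eq:W} already minimizes over that choice.

\medskip
We turn to the upper bound. Windows have to be joined together, and the readings taken near a junction will be discarded. The next lemma bounds the resulting loss.

\begin{lemma}\label{lem:drop}
Let $\Sigma$ be a covariance matrix with diagonal entries at most $n$. Let $\Sigma'$ be obtained by deleting its first $k$ rows and columns, with the remaining indices unchanged. Then
\[
0\le\sum_{t\ge k}\big(e_t(\Sigma')-e_t(\Sigma)\big)\le kn(1+n/\sigma^2).
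\]
\end{lemma}

\begin{proof}
Each term is nonnegative, and all terms vanish if $\sigma=\infty$. Otherwise let $\Gamma=\Sigma+\sigma^2I$, with diagonal blocks $\Gamma_1$ on the first $k$ indices and $\Gamma_2$ on the rest. We have $\det\Gamma_1\le(\sigma^2+n)^k$. The Schur complement of $\Gamma_2$ dominates $\sigma^2I$, so $\det\Gamma/\det\Gamma_2\ge\sigma^{2k}$. Thus
\[
\prod_{t\ge k}\frac{\sigma^2+e_t(\Sigma')}{\sigma^2+e_t(\Sigma)}=\frac{\det\Gamma_1\det\Gamma_2}{\det\Gamma}\le\Big(1+\frac n{\sigma^2}\Big)^k .
\]
Take logarithms and use $a'-a\le a'\log(a'/a)$, with $a'=\sigma^2+e_t(\Sigma')\le\sigma^2+n$.
\end{proof}

Next we show that a group of players can make its total reward follow a command. Call a group $G$ of $m$ players \emph{controllable} if $\frac1m\sum_{i\in G}|A_i(z)|^2\ge1/(2K)$ for all $|z|\le1$. We write $\langle f,f'\rangle=\sum_{s,a}f(s,a)f'(s,a)$.

\begin{lemma}\label{lem:bezout}
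For a controllable group $G$, there are real functions $h_{i,j}$ on $\mathcal E_i$, for $i\in G$ and $j\ge0$, such that
\[
\sum_ah_{i,j}(s,a)=0,\qquad\sum_j\max_i|h_{i,j}|\le C,\qquad\frac1m\sum_{i\in G}\Big\langle\sum_jh_{i,j}z^j,A_i(z)\Big\rangle\equiv1 .
\]
\end{lemma}

\begin{proof}
The single-player models allowed by Assumption~\ref{as:mix} form a compact space. On it, $A$ is continuous in the $\ell^1$ norm of power series coefficients. The probability measures $\alpha$ on this space with $\int|A(z)|^2d\alpha\ge1/(2K)$ on the closed disc form a weakly compact set.

Fix such an $\alpha$. By compactness of the disc, there are finitely many models in its support whose functions $A^1,A^2,\dots$ have no common zero there. Their entries are real rational functions. B\'ezout's identity for polynomials gives real rational vectors $h^l$, with no pole in the closed disc, such that $\sum_l\langle h^l,A^l\rangle=1$.

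Choose continuous functions $\chi_l\ge0$ with $\int\chi_l\,d\alpha=1$, supported close enough to the $l$-th model, and put $h=\sum_l\chi_lh^l$. For every $\alpha'$ in a neighborhood of $\alpha$, the series $\int\langle h,A\rangle\,d\alpha'$ is within $1/2$ of $1$ in the $\ell^1$ norm. Its reciprocal then has norm at most $2$, and we multiply $h$ by this reciprocal.

Finitely many of these neighborhoods cover the compact set, so the bound on $h$ is uniform. Take $\alpha'$ to be the empirical measure of $G$. Finally, subtract $\pi(a|s)\sum_{a'}h_{i,j}(s,a')$ from $h_{i,j}(s,a)$. This preserves the identity, because $\bar A_{i,k}=0$.
\end{proof}

Given commands $d_0,d_1,\dots$, put $U_{i,t}=\frac1m\sum_{j\le t}h_{i,j}d_{t-j}$ and $\mu_G=\sum_{i\in G}\mu_i$. Lemma~\ref{lem:bezout} says that
\begin{equation}\label{eq:inverse}
\sum_{i\in G}\sum_{k\le t}\langle U_{i,t-k},A_{i,k}\rangle=d_t .
\end{equation}

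\begin{lemma}\label{lem:track}
There is $c_0>0$, depending only on $K$, with the following property. Let $G$ be a controllable group of $m$ players, and let $|d_t|\le B\le c_0m$ for all $t$.
\begin{itemize}
\item[(a)] If the commands are deterministic, there are independent local policies under which the total reward $R^G_t$ satisfies $\E R^G_t-\mu_G-d_t\to0$. Moreover, every covariance matrix of $(R^G_t)$ is dominated by $CmI$.
\item[(b)] Suppose that $d_t$ is a function of $Y_0,\dots,Y_{t-1}$. Let the members of $G$ randomize independently, with action probabilities $\pi(a|s)+U_{i,t}(s,a)/\nu_i(s)$. Then
\[
\limsup_t\|R^G_t-\mu_G-d_t\|_2\le C(\sqrt m+B^2/m).
\]
\end{itemize}
\end{lemma}

\begin{proof}
In both parts, $|U_{i,t}|\le CB/m$.

(a) Starting from $\nu_{i,0}=\nu_i$, define
\[
\nu_{i,t+1}=\sum_{s,a}\big(\nu_{i,t}(s)\pi(a|s)+U_{i,t}(s,a)\big)p_i(\cdot|s,a).
\]
Since $U_{i,t}$ has total mass zero, Assumption~\ref{as:mix} gives $|\nu_{i,t}-\nu_i|\le CB/m$. Let player $i$ use the probabilities $\pi(a|s)+U_{i,t}(s,a)/\nu_{i,t}(s)$. For small $c_0$, they are at least $\pi(a|s)/2$.

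If the initial state has law $\nu_i$, then the state at time $t$ has law $\nu_{i,t}$. The mean reward is then $\mu_i+\sum_k\langle U_{i,t-k},A_{i,k}\rangle$, and \eqref{eq:inverse} applies. All transition matrices dominate $P_i/2$ entrywise. So the true initial state is forgotten geometrically, and $|\mathrm{Cov}(r_{i,t},r_{i,t'})|\le C\rho^{|t-t'|}$. This proves (a).

(b) For small $c_0$ the probabilities are valid. Let $f_i:\mathcal E_i\to[-2,2]$ have stationary mean zero under $\pi$, so that $|Q_i^kf_i|\le C\rho^k$. Omitting the index $i$, we have the telescoping identity
\[
\begin{split}
f(s_t,a_t)=\overline{Q^tf}(s_0)&+\sum_{k=0}^t\big[Q^kf(s_{t-k},a_{t-k})-\overline{Q^kf}(s_{t-k})\big]\\
&+\sum_{k=1}^t\big[\overline{Q^{k-1}f}(s_{t-k+1})-Q^kf(s_{t-k},a_{t-k})\big].
\end{split}
\]
Condition on everything that precedes the actions of period $t-k$. The brackets with index $k$ are then independent across players and bounded by $C\rho^k$. Those in the second sum have conditional mean zero. Replacing every bracket by its conditional mean gives
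\begin{equation}\label{eq:drift}
\sum_if_i(s_{i,t},a_{i,t})=\sum_{k\le t}\sum_i\Big[\frac{\sum_aU_{i,t-k}(s,a)\,Q_i^kf_i(s,a)}{\nu_i(s)}\Big]_{s=s_{i,t-k}}+\text{error},
\end{equation}
where the error has $L^2$ norm at most $C(\sqrt m+m\rho^t)$. In particular,
\begin{equation}\label{eq:crude}
\Big\|\sum_if_i(s_{i,t},a_{i,t})\Big\|_2\le C(B+\sqrt m+m\rho^t).
\end{equation}

Now take $f_i=r_i-\mu_i$ in \eqref{eq:drift}. The main term equals
\[
\sum_{j+k\le t}\frac{d_{t-k-j}}m\sum_i\psi_{i,j,k}(s_{i,t-k}),\qquad\psi_{i,j,k}(s)=\frac{\sum_ah_{i,j}(s,a)A_{i,k}(s,a)}{\nu_i(s)} .
\]
The mean of $\psi_{i,j,k}$ under $\nu_i$ is $\langle h_{i,j},A_{i,k}\rangle$. If every $\psi_{i,j,k}$ is replaced by its mean, the main term becomes $d_t$, by \eqref{eq:inverse}. To bound the change, apply \eqref{eq:crude} to the centered and rescaled functions $\psi_{i,j,k}$. Since $\sum_j\max_i|\psi_{i,j,k}|\le C\rho^k$, the change has $L^2$ norm at most $C(B/m)(B+\sqrt m)+o(1)$ as $t\to\infty$. This proves (b).
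\end{proof}

The policy uses three roles. \emph{Followers} repeat an optimal window plan. They move from one window to the next at staggered times, because a simultaneous move could shift the total by an amount of order $n$. \emph{Balancers} remove the remaining deterministic ripple. \emph{Listeners} cancel the predictable part of the random fluctuation.

\begin{center}
\begin{boxedminipage}{\columnwidth}
\small
\textbf{Initialization}
\begin{itemize}
\item Take an optimal $(w,y)$ in \eqref{eq:W}. Put $M=\lfloor\sqrt L\rfloor$ and $D=L-M$. Window $l$ occupies the periods $lD,\dots,lD+L-1$.
\item Let $\Sigma'$ be $\Sigma(w)$ without its first $2M$ rows and columns. For $j\ge2M$, let $b^j$ attain $e_j(\Sigma')$. For $j<2M$, put $b^j=0$.
\item Independently make each player a listener with probability $n^{-1/5}$, a balancer with probability $C_0/M$, and a follower otherwise. Here $C_0$ is a large constant. Give follower $i$ an element $\omega_i$ drawn from $w_i$ and an independent uniform offset $\tau_i\in\{0,\dots,M-1\}$. These choices are fixed once and for all.
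\end{itemize}
\textbf{Followers}
\begin{itemize}
\item Follower $i$ serves window $l$ at the periods $lD+j$ with $\tau_i\le j<D+\tau_i$. It uses $\pi$ until it \emph{joins} that window, and also before period $\tau_i$.
\item It tries to join at $j=\tau_i+K,\tau_i+2K,\dots$. If it is in state $s$ and was in state $s'$ exactly $K$ periods earlier, it joins with probability $\Prob^{\omega_i}(s_j=s)/(KP_i^K(s',s))$.
\item On joining, it samples a fictitious past from $\Prob^{\omega_i}(\cdot\,|\,s_j=s)$. It then follows $\omega_i$ for the rest of its service in that window.
\end{itemize}
\textbf{Balancers}
\begin{itemize}
\item Put $\alpha=1-n^{-1/5}-C_0/M$. Use Lemma~\ref{lem:track}(a). The command is $0$ for $t<D$. For $t\ge D$, it is $\alpha ny$ minus the expected total reward of the followers.
\end{itemize}
\textbf{Listeners}
\begin{itemize}
\item Let $G$ be the set of listeners and $F_t$ the total reward of everyone else. After period $t$, compute $\tilde Y_t=Y_t-\E F_t-\mu_G-d_t$.
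\item Use Lemma~\ref{lem:track}(b). At $t=lD+j$ with $0\le j<D$, the command $d_t$ is $-\sum_{k<j}b^j_k\tilde Y_{lD+k}$, clipped to $[-n^{3/5},n^{3/5}]$. If $\sigma=\infty$, then $d_t=0$.
\end{itemize}
\end{boxedminipage}

\medskip
\textbf{Algorithm 1.} A near-optimal policy that uses local states and the noisy team mean.
\end{center}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:sep}--\ref{as:ctrl} and \eqref{eq:range}, with probability at least $1/2$ over the initialization, Algorithm~1 defines a policy $u$ with at most $2n^{4/5}$ listeners and
\[
J^u\le W_L+C(1+n/\sigma^2)\,n/M .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: one follower.} The joining probability is at most $1$ by Assumption~\ref{as:mix}. Whatever the state $s'$, an attempt at $j$ succeeds in state $s$ with probability $\Prob^{\omega_i}(s_j=s)/K$. So each attempt succeeds with probability $1/K$. Given success, the subsequent trajectory has exactly its law under $\omega_i$. Consequently, the law of the follower's rewards from position $j$ to the end of its service is within $C\rho^{j-\tau_i}$, in total variation, of their law under $\omega_i$.

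\emph{Step 2: the initialization.} Consider the period $lD+j$, with $l\ge1$ and $0\le j<D$. The position of follower $i$ in the window that it serves is $j_i=j$ if $\tau_i\le j$, and $j_i=j+D$ otherwise. Consider the following sums over the followers, the first two for every $j$:
\[
\sum_i(m_i^{\omega_i})_{j_i},\qquad\sum_i\rho^{j_i-\tau_i},\qquad\sum_i\Sigma_i^{\omega_i},\qquad\frac1L\sum_ic_i^{\omega_i}(y).
\]
The expectation of the first is $\alpha$ times a convex combination of entries of $m(w)$, so it is within $n/L$ of $\alpha ny$. The expectation of the second is at most $Cn/M$, because different offsets give different nonnegative values of $j_i-\tau_i$. The last two have expectations $\alpha\Sigma(w)$ and $\alpha c(w,y)/L$.

These are $O(L^2)$ scalar sums of independent bounded terms. By Chebyshev's inequality, all of them are within $n^{2/3}$ of their expectations with probability $1-o(1)$. With probability $1-o(1)$, the numbers of listeners and balancers are also within a factor $2$ of their expectations, and both groups are controllable. For controllability, note that the functions $|A_i(z)|^2$ are uniformly bounded and Lipschitz on the disc, so it suffices to control their averages on a fixed finite net. Fix an initialization with all these properties.

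\emph{Step 3: the players who do not listen.} By Steps 1 and 2, the commands of the balancers are at most $C_1n/M$ in absolute value, where $C_1$ does not depend on $C_0$. Choose $C_0=2C_1/c_0$. Then Lemma~\ref{lem:track}(a) applies, and $\E F_t$ converges to a constant $\bar F$.

At the periods $lD+j$ with $2M\le j<D$, every follower serves window $l$. By position $2M$ it has joined, except with probability $C\rho^M$. Put $\tilde F_t=F_t-\E F_t$. On these periods, the covariance matrix of $\tilde F$ is dominated by the corresponding block of
\begin{equation}\label{eq:cov}
\Sigma'+C\big(Ln^{2/3}+Ln\rho^M+n/M\big)I\ \preceq\ \Sigma'+(Cn/M)I .
\end{equation}
The three error terms come from the initialization, the followers who have not joined, and the balancers.

\emph{Step 4: the listeners.} Apply Lemma~\ref{lem:track}(b) with $B=n^{3/5}$ and $m$ of order $n^{4/5}$. It gives $R^G_t=\mu_G+d_t+\delta_t$, with $\limsup_t\|\delta_t\|_2\le Cn^{2/5}$. Hence $\tilde Y_t=\tilde F_t+\sigma\zeta_t+\delta_t$. For $t=lD+j$, define the ideal command
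\[
d_t^\circ=-\sum_{k<j}b^j_k\big(\tilde F_{lD+k}+\sigma\zeta_{lD+k}\big),
\]
which is $0$ if $\sigma=\infty$. By \eqref{eq:efacts} and \eqref{eq:range}, $|b^j|_1\le L^{3/4}$.

The players who do not listen are independent of one another and of $\zeta$. So $d_t^\circ$ is sub-Gaussian with variance proxy $CnL^{3/2}\le Cn^{1.1}$, and clipping it at $n^{3/5}$ changes it by at most $1$ in $L^2$. Since clipping is $1$-Lipschitz, $\limsup_t\|d_t-d_t^\circ\|_2\le CL^{3/4}n^{2/5}$. Therefore
\begin{equation}\label{eq:resid}
\limsup_t\big\|R_t-\bar F-\mu_G-(\tilde F_t+d_t^\circ)\big\|_2\le Cn^{0.44}.
\end{equation}

For $j<2M$, we have $\E(\tilde F_t+d_t^\circ)^2\le n$. For $2M\le j<D$, \eqref{eq:cov} and \eqref{eq:efacts} give
\[
\E(\tilde F_t+d_t^\circ)^2\le e_j(\Sigma')+C(1+n/\sigma^2)\,n/M .
\]
Both bounds are $O(n)$ under \eqref{eq:range}. So the residual in \eqref{eq:resid} changes these second moments by at most $Cn^{0.94}\le Cn/M$.

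\emph{Step 5: the total cost.} By Step 1, follower $i$ incurs an expected $\ell_y$-cost of at most $c_i^{\omega_i}(y)+C$ in each window. The other players together incur at most $Cn/M$ per period. Averaging over time, we get
\[
J^u\le\frac1D\Big[2Mn+\sum_{j\ge2M}e_j(\Sigma')+c(w,y)\Big]+C\Big(1+\frac n{\sigma^2}\Big)\frac nM .
\]
By Lemma~\ref{lem:drop}, the bracket is at most $LW_L+4Mn(1+n/\sigma^2)$. The theorem follows, because $L/D\le1+C/M$ and $M/D\le C/M$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} prove Theorem~\ref{thm:main}. Its first consequence is an approximation scheme that never forms the joint state space.

\begin{corollary}\label{cor:alg}
Fix $\varepsilon,\eta_0>0$. For $\sigma\ge\eta_0\sqrt n$ and all large $n$, the value $J^*$ can be found within $\varepsilon n$ by solving a number of linear programs that does not depend on $n$. Each program has $O(n)$ variables and constraints.
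\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, a constant $L$ suffices. By \eqref{eq:efacts}, the vectors $(\sigma/\sqrt n)b^t$ may be restricted to the unit ball. The objective divided by $n$ is Lipschitz in these vectors and in $y$, uniformly in $w$ and $n$. Place the vectors on a fine grid, and divide $[-1,1]$ into short intervals. Within an interval, freeze $y$ in the objective and keep it as a variable in the constraints. Each resulting problem is a linear program in $(w,y)$.
\end{proof}

The second consequence is the exact value of the signal in a large population. A \emph{replicated} game consists of equally many copies of each member of a fixed finite list of types. In such a game, a plan matters only through its average within each type. Hence $W_L/n=v_L(\eta)$ depends on $n$ and $\sigma$ only through $\eta=\sigma/\sqrt n$.

\begin{corollary}\label{cor:limit}
Consider a replicated game satisfying Assumptions~\ref{as:sep}--\ref{as:ctrl}.
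\begin{itemize}
\item[(a)] The limit $v(\eta)=\lim_Lv_L(\eta)$ exists for $\eta\in(0,\infty]$, and
\[
J^*=n\,v(\sigma/\sqrt n)+O\big((1+n/\sigma^2)\,n^{39/40}\big).
\]
The function $v$ is nondecreasing, concave in $\eta^2$, and continuous at $\infty$. In particular, a signal with $\sigma/\sqrt n\to\infty$ is worth only $o(n)$. If $n^{0.49}\le\sigma=o(\sqrt n)$, then $J^*/n\to v(0+)$.
\item[(b)] Let $\beta=\lambda=0$ and $\eta<\infty$. Give each type a stationary local policy with an ergodic chain, and let $f$ be the average of the spectral densities of their rewards. Then
\begin{equation}\label{eq:szego}
v(\eta)\le\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log\big(\eta^2+f(\theta)\big)\,d\theta\Big)-\eta^2 .
\end{equation}
Equality holds if the policies are deterministic and every type has either a single state or no choice of action.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Fix $\eta$. For any two window lengths, Theorem~\ref{thm:main} applies to both once $n$ is large. So $v_L(\eta)$ is a Cauchy sequence, and $|v_L(\eta)-v(\eta)|\le C(1+\eta^{-2})/\sqrt L$. Taking $L=\lfloor n^{1/20}\rfloor$ gives the expansion. Each $v_L$ is a minimum of nondecreasing affine functions of $\eta^2$. By \eqref{eq:efacts}, $v_L(\infty)-v_L(\eta)\le L/\eta^2$. The remaining claims follow.

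(b) Start each player in its stationary law. The resulting plan has constant mean, and $\Sigma(w)/n$ is dominated by the Toeplitz matrix of $f$. By the Kolmogorov--Szeg\H{o} formula \citep{GS58}, the prediction errors of this Toeplitz matrix, with noise variance $\eta^2$, converge to the right side of \eqref{eq:szego}. Since $e_t$ is monotone in $\Sigma$, the inequality follows.

In the case of equality, the single-state types contribute nothing to $\Sigma(w)$. For every plan, delete the first $M=\lfloor\sqrt L\rfloor$ indices of $\Sigma(w)/n$. The result is within $CL\rho^M$ of the Toeplitz matrix in operator norm. By \eqref{eq:efacts}, this changes each prediction error by at most $CL\rho^M(1+\eta^{-2})$. Lemma~\ref{lem:drop} then gives the reverse inequality.
\end{proof}

\section{Examples}\label{sec:examples}

We take $\beta=\lambda=0$ and drop the normalization $|r_i|\le1$, which only rescales the problem.

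\medskip\noindent\textbf{Energy management.} Replicate the three microgrids of \citet{Xia25}. The state consists of the wind power $g$ and the battery level $x$, both in $\{0,\dots,5\}$. The wind follows a Markov chain with positive entries. The discharge $a\in\{-2,\dots,2\}$ moves the battery to $x-a$, which must remain in range. Wind is abandoned so that sales do not exceed $2$. The reward is therefore $r=\min\{2,g+a-\Delta\}$, where the demand $\Delta$ is $2$ or $2.5$.

Under $\pi$ each chain is irreducible and aperiodic, so Assumption~\ref{as:mix} holds. To check Assumption~\ref{as:ctrl}, suppose that $A(z)=0$ for a microgrid with $\Delta=2$. Then, for some function $\varphi$, the quantity $r+\varphi(g,x-a)$ does not depend on $a$. Take $g=5$. At $x=3$, the actions $0$ and $-1$ give $2+\varphi(5,3)=2+\varphi(5,4)$. At $x=2$, the actions $-1$ and $-2$ give $2+\varphi(5,3)=1+\varphi(5,4)$. This is a contradiction.

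Algorithm~1 is therefore asymptotically optimal for this system. We also have $v(0+)>0$. Whatever the past, each of the events $g=0$ and $g=5$ has probability bounded away from zero. The first forces $r\le2-\Delta$, and the second forces $r\ge3-\Delta$. So $e_t(\Sigma(w))/n$ is bounded below for every plan and every $t\ge1$.

In each of the remaining examples, half of the players are \emph{flexible}: they have one state and choose their reward from $\{-2,0,2\}$. This ensures Assumption~\ref{as:ctrl}. We describe the other half.

\medskip\noindent\textbf{Minimizing team variance can be far from optimal for the total.} A player observes a sequence $\xi_t$ of independent fair signs. It also observes an independent symmetric Markov sign $\chi_t$ with correlation $\varrho\in(0,1)$. In period $t$ it decides whether its next reward will be $\xi_{t+1}$ or $3\chi_{t+1}$.

At pseudo mean $y$, the two choices have mean squared deviations $1+y^2$ and $9-6\varrho\chi_ty+y^2$. If $|y|\le1$, the first is always strictly smaller. If $|y|>1$, both exceed $2$ half of the time. So team variance is minimized by always choosing $\xi$, with the flexible players at $0$. The total then has variance $n/2$. On the other hand, always choosing $\chi$ gives $v(0+)\le\frac92(1-\varrho^2)$ by \eqref{eq:szego}. The ratio between the two is unbounded as $\varrho\to1$.

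\medskip\noindent\textbf{Stationary plans do not suffice.} A player's reward is a sign. Before each fresh fair sign is drawn, the player decides whether to hold it for one period or two. Take $\eta^2=1/2$. Under stationary ergodic policies, $f(\theta)=\frac12+p\cos\theta$ with $0\le p\le\frac12$. The right side of \eqref{eq:szego} is then at least $\sqrt3/4$.

Suppose instead that all these players hold for two periods, in phase. The prediction errors alternate between $n/2$ and $n/4$, so $v(\eta)\le3/8<\sqrt3/4$. Thus the window problem cannot in general be replaced by a minimum of \eqref{eq:szego} over stationary policies.

\medskip\noindent\textbf{Some noise is necessary.} A player has no choices, and its reward is $\xi_t+2\xi_{t-1}$ for independent fair signs $\xi_t$. Corollary~\ref{cor:limit}(b) gives $v(0+)=2$. Now suppose that $\sigma=0$, and let $\Xi_t$ be the sum of the current signs. The initial states are known, so by induction the flexible players can supply exactly $-2\Xi_{t-1}$ and read $\Xi_t$ from $Y_t$. The variance is then $n/2$. Hence the limit in Corollary~\ref{cor:limit} does not extend to an exact signal.

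\section{Conclusion}\label{sec:conclusion}

We have determined, to leading order, the optimal variance of the total reward for players who see only their own chains and a noisy team mean. The optimum is a linear prediction error, minimized over independent local plans by the bilevel problem \eqref{eq:bilevel}. When the noise is of order $\sqrt n$ or larger, no adaptive use of the signal improves by more than $o(n)$ on linear cancellation by a vanishing fraction of the players.

Several questions remain open. We have not optimized the exponent $39/40$. The theorem says nothing when $\sigma$ is far below $\sqrt n$, and the last example shows that the value can change before $\sigma$ reaches zero. The lower bound does not use Assumption~\ref{as:ctrl}, but it need not be attained without that assumption. It would also be useful to treat correlated disturbances, such as shared weather, and to learn the window plan from data.

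\end{document}
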